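\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textbf{Part #1. #2}\par\nopagebreak\smallskip\noindent\ignorespaces}

\title{A Short Proof of the Convergence Rate of the\\ Generalized Diversity Subsampling Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{shang2023} expands, through order $N^{-1}$, the joint probability density function (p.d.f.) of the subsample that the generalized Diversity Subsampling (g-DS) algorithm draws from $N$ data points when the data density is estimated with bias and noise. We give a short, elementary proof of this expansion. The ratio of the subsample p.d.f.\ to the target is, up to a constant and a negligible error, the expectation of a product of reciprocals. One finite geometric sum expands all of them, and the coefficients of the theorem appear as first and second moments. The proof uses fewer hypotheses than the original and gives an explicit order for the remainder.
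\end{abstract}

\section{Introduction}
The g-DS algorithm of \citet{sam2023} extracts from a large data set a small subsample that imitates a prescribed distribution. Suppose that the data $\X_1,\dots,\X_N\in\mathbb{R}^q$ are independent and identically distributed (i.i.d.) with an unknown p.d.f.\ $f$, and that the target p.d.f.\ is $g$. In the simplified form studied by \citet{shang2023}, the algorithm has two steps:
\begin{enumerate}
\item Compute an estimate $\hat f_N$ of $f$.
\item Give $\X_i$ the weight $g(\X_i)/\hat f_N(\X_i)$, and draw $n$ points in turn, each from the points not yet drawn and in proportion to their weights.
\end{enumerate}
When $\hat f_N=f$, this is sampling-importance resampling, whose pointwise error was studied by \citet{skare2003}. For a single draw with exact weights, recent derivations of the $N^{-1}$ bias are given by \citet[Theorem 2.1]{deligiannidis2024} and \citet[Appendix F.3]{shin2026}. The main theorem of \citet{shang2023} treats $n$ draws and determines how the bias and the variance of $\hat f_N$ enter the error. Its proof, the only one we know of, uses five lemmas and six propositions. It computes reciprocal moments of normal variables from the Dawson function, rearranges several infinite series, and follows eight remainder terms.

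Here we prove the theorem from one two-line lemma. The total weight available at a draw is at least the weight of the point drawn, so the reciprocal of the average weight is at most a constant times $N$. This crude bound is enough, because three extra terms of a geometric sum absorb a factor $N$.

The ingredients have a history. Writing the p.d.f.\ as a single expectation by symmetry is also the first step of \citet[Lemma A.1]{shang2023}, and the classical count that bounds the moments of a centered sum appears there as Lemma A.5. We prove what we need of both. Avoiding the infinite geometric series is an old theme in the theory of ratio estimators; see \citet{david1974}. The principle that a bound polynomial in $N$ suffices to justify a moment expansion goes back to \citet[Section 27.7]{cramer1946}; see also \citet{hurt1976}. No result from any of these works is used in the proof.

\section{Assumptions and Main Results}
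Both assumptions below follow from the corresponding assumptions of \citet{shang2023}. We write $S=\{f>0\}$ and $S_g=\{g>0\}$ for the supports.

\begin{assumption}[Form of the Estimated Density]\label{as-fhat}
The data are i.i.d.\ copies of a random vector $\X$ with p.d.f.\ $f$, we have $S_g\subset S$, and
\[
\hat f_N(\X_i)=f(\X_i)\bigl(1+\tau(\X_i)+N^{-r_1}a_1(\X_i)+N^{-r_2}b_1(\X_i)W_i\bigr),\qquad i=1,\dots,N.
\]
Here $r_1,r_2>\frac13$, the functions $\tau,a_1,b_1$ are measurable and bounded on $S$, and $\sup_S|\tau|<1$. The $W_i$ are i.i.d.\ standard normal variables, independent of the data.
\end{assumption}

\begin{assumption}[Regularity Condition]\label{as-reg}
All moments of $g(\X)/f(\X)$ are finite.
\end{assumption}

The subsample is $\Z_N^k=\X_{j_k}$, $k=1,\dots,n$, where for $i\notin\{j_1,\dots,j_{k-1}\}$,
\begin{equation}\label{rule}
P\bigl(j_k=i\mid \X_{1:N},W_{1:N},j_1,\dots,j_{k-1}\bigr)
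=\frac{g(\X_i)/\hat f_N(\X_i)}{\sum_{l\notin\{j_1,\dots,j_{k-1}\}}g(\X_l)/\hat f_N(\X_l)}.
\end{equation}
This rule requires $g$ only up to a constant factor. It defines probabilities whenever all weights are finite and nonnegative and at least $n$ are positive. That can fail, for instance because a normal error can make $\hat f_N(\X_i)$ negative, and \citet{shang2023} does not say what is drawn then. We impose nothing: in that event the $n$ distinct indices may be chosen by \emph{any} measurable, possibly randomized, rule.

For an ordered tuple $J=(j_1,\dots,j_n)$ of distinct indices, let $\pi_J\in[0,1]$ be the probability of choosing $J$ given $(\X_{1:N},W_{1:N})$. The subsample falls in a Borel set $D$ with probability $\sum_J E[\pi_J\mathbf{1}\{(\X_{j_1},\dots,\X_{j_n})\in D\}]$. By Tonelli's theorem its joint p.d.f.\ is therefore
\begin{equation}\label{pdf}
p_N^n(\z_1,\dots,\z_n)=\Bigl(\prod_{k=1}^n f(\z_k)\Bigr)\sum_J E\bigl[\pi_J\mid \X_{j_1}=\z_1,\dots,\X_{j_n}=\z_n\bigr],
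\end{equation}
where conditioning means substituting the given values. As in \citet{shang2023}, pointwise statements refer to this version of the p.d.f.

To state the theorem, define on $S$
\[
h=\frac{g}{(1+\tau)f},\qquad a=\frac{a_1}{1+\tau},\qquad b=\frac{b_1}{1+\tau}.
\]
The functions $a$ and $b$ are bounded, and $h(\X)$ has finite moments of all orders. With all functions evaluated at $\X$, the constants of \citet{shang2023} are
\[
\mu=\mu_{0,0}=E[h]>0,\quad \mu_{1,0}=-E[ha],\quad \mu_{2,0}=E[ha^2],\quad \mu_{0,2}=E[hb^2],\quad \sigma^2=\sigma_{0,0}^2=\Var[h].
\]

\begin{theorem}[Convergence of the g-DS algorithm; {\citealp[Theorem 2.1]{shang2023}}]\label{main}
Let Assumptions \ref{as-fhat} and \ref{as-reg} hold, and put $r=\min\{r_1,r_2,\frac12\}$. Fix $n\ge1$ and $\z_1,\dots,\z_n\in S_g$. With indices running over $\{1,\dots,n\}$ and empty products equal to $1$, let
\begin{align*}
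\I&=\prod_{k}(1+\tau(\z_k)), &
A_1&=\sum_{j}a_1(\z_j)\prod_{k\ne j}(1+\tau(\z_k)),\\
B&=\sum_{j}b_1^2(\z_j)\prod_{k\ne j}(1+\tau(\z_k))^2, &
A_2&=\sum_{i<j}a_1(\z_i)a_1(\z_j)\prod_{k\ne i,j}(1+\tau(\z_k)).
\end{align*}
Then, as $N\to\infty$,
\begin{equation}\label{expansion}
\begin{aligned}
\frac{p_N^n(\z_1,\dots,\z_n)}{\prod_{k=1}^n g(\z_k)}
=\frac{1}{\mu^n\I}\Biggl\{1
&-N^{-r_1}\biggl[\frac{n\mu_{1,0}}{\mu}+\frac{A_1}{\I}\biggr]\\
&+N^{-2r_1}\biggl[-\frac{n\mu_{2,0}}{\mu}+\frac{n(n+1)}{2}\,\frac{\mu_{1,0}^2}{\mu^2}+\frac{n\mu_{1,0}A_1}{\mu\I}-\frac{A_2}{\I}+\frac{A_1^2}{\I^2}\biggr]\\
&+N^{-2r_2}\biggl[-\frac{n\mu_{0,2}}{\mu}+\frac{B}{\I^2}\biggr]\\
&+N^{-1}\biggl[\frac{n(n+1)}{2}\Bigl(1+\frac{\sigma^2}{\mu^2}\Bigr)-\frac1\mu\sum_{i=1}^n i\,h(\z_i)\biggr]\Biggr\}
+O(N^{-3r}).
\end{aligned}
\end{equation}
Since $3r>1$, the remainder is $o(N^{-1})$.
\end{theorem}

The proof is in Appendix \ref{app}.

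\begin{remark}
Multiplying out the factor $\mu^{-n}\I^{-1}$ and subtracting $1$ gives the formula of \citet{shang2023} term by term. One convention there needs correcting: empty products are set to $0$. This affects only $A_2$ when $n=2$, whose value must be $a_1(\z_1)a_1(\z_2)$. By \eqref{expansion}, the formula with $A_2=0$ is false when this product is nonzero and $r_1\le\frac12$.
\end{remark}

\begin{remark}
The original statement also assumes that $n\ge2$, that $\sup|a_1|<1-\sup|\tau|$, and that
\[
\frac{g(\X_1)}{f(\X_1)}\Bigl(1-|\tau(\X_1)|-N^{-r_1}|a_1(\X_1)|-N^{-r_2}|b_1(\X_1)W_1|\Bigr)^{-1}
\]
has a finite expectation for large $N$. We need none of these. Read as a Lebesgue integral, the last condition forces $b_1=0$ almost everywhere on $S_g$, since otherwise the integrand has a simple pole in $W_1$. Theorem \ref{main} covers that case, and also the intended case of nonzero noise.
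\end{remark}

\begin{remark}
If $\tau=0$, then $\mu=\I=1$ and the relative error is $O(N^{-\min\{r_1,2r_2,1\}})$. If $\hat f_N=f$, the setting of \citet{skare2003}, it equals $N^{-1}\sum_{i=1}^n i\,\bigl(1+\sigma^2-g(\z_i)/f(\z_i)\bigr)+O(N^{-3/2})$.
\end{remark}

\section{Discussion}
The proof is short for two reasons. Errors are measured in all moment norms at once, so they can be multiplied and integrated without ever being written out. Also, the errors in the selected weights and those in the normalizing sums are expanded together, so each term of \eqref{expansion} comes from a first or second moment. Normality serves only to bound the tails and moments of the $W_i$. Their independence is used more seriously. Like the original theorem, ours does not cover the dependent errors of an actual kernel density estimate.

\appendix
\section{Proof of Theorem \ref{main}}\label{app}
Put $s=N^{-r_1}$, $t=N^{-r_2}$ and $\eta=N^{-r}$, so that
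\[
s,\ t,\ N^{-1/2}\le\eta\qquad\text{and}\qquad N\eta^3\le1.
\]
For a random variable $Y$ depending on $N$ and numbers $\theta_N>0$, we write $Y=O(\theta_N)$ if, for every finite $d\ge1$, the norm $(E|Y|^d)^{1/d}$ is at most a constant times $\theta_N$ for large $N$. Constants may depend on $d$, $n$, the $\z_k$ and the model. By the Minkowski and H\"older inequalities, such bounds can be added and multiplied, and they pass to expectations.

\begin{lemma}\label{recip}
Fix $\ell\ge1$ and $\kappa>0$. If random variables $y_1,\dots,y_\ell$ satisfy $y_j=O(\eta)$ and $1+y_j\ge\kappa/N$, then
\[
\prod_{j=1}^{\ell}\frac1{1+y_j}=1-\sum_j y_j+\sum_{j\le k}y_jy_k+O(\eta^3).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{recip}]
For $y=y_j$, the last term of the identity
\[
\frac1{1+y}=1-y+y^2-y^3+y^4-y^5+\frac{y^6}{1+y}
\]
is $O(N\eta^6)=O(\eta^3)$. Hence $1/(1+y_j)=1-y_j+y_j^2+O(\eta^3)$. Multiply over $j$.
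\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]\leavevmode
\proofpart{1}{The p.d.f.\ as an expected product of reciprocals.}
Truncate the noise by setting
\[
V_i=W_i\mathbf{1}\{|W_i|\le N^{1/3}\},\qquad
\delta_i=s\,a(\X_i)+t\,b(\X_i)V_i,\qquad
w_i=\frac{h(\X_i)}{\mu(1+\delta_i)}.
\]
Since $r_2>\frac13$, we may take $N$ so large that $|\delta_i|\le\frac12$ always. Then $w_i\ge0$, with strict inequality when $\X_i\in S_g$. On the event $G=\{\max_i|W_i|\le N^{1/3}\}$ we have $g(\X_i)/\hat f_N(\X_i)=\mu w_i$ for all $i$. So in the term of \eqref{pdf} indexed by $J$, the rule \eqref{rule} applies on $G$ and gives
\[
\pi_J=\prod_{k=1}^n\frac{w_{j_k}}{\sum_{l\notin\{j_1,\dots,j_{k-1}\}}w_l}.
\]
Off $G$, both sides still lie in $[0,1]$. As $G$ is independent of the data, replacing every $\pi_J$ by this product changes the sum in \eqref{pdf} by at most $N^nP(G^c)\le2N^{n+1}\exp(-N^{2/3}/2)=O(\eta^3)$.

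After the replacement, all $\prod_{k=1}^n(N-k+1)$ terms of the sum equal the one with $J=(1,\dots,n)$, by symmetry. From now on we therefore fix $\X_k=\z_k$ for $k\le n$. Since $g(\z_k)=\mu(1+\tau(\z_k))(1+\delta_k)f(\z_k)w_k$, we obtain
\begin{equation}\label{product}
\mu^n\I\,\frac{p_N^n(\z_1,\dots,\z_n)}{\prod_{k=1}^n g(\z_k)}
=E\prod_{k=1}^n\frac{1}{(1+\delta_k)(1+\Delta_k)}+O(\eta^3),
\qquad 1+\Delta_k:=\frac{w_k+\dots+w_N}{N-k+1}.
\end{equation}

\proofpart{2}{Estimates for $\delta_k$ and $\Delta_k$.}
Because $|W_i-V_i|\le W_i^4/N$,
\begin{equation}\label{delta}
\delta_i=s\,a(\X_i)+t\,b(\X_i)W_i+O(\eta^3)=O(\eta).
\end{equation}
Assumption \ref{as-reg} gives $h(\X_i)=O(1)$, so Lemma \ref{recip} with $\ell=1$ yields
\[
w_i=\frac{h(\X_i)}{\mu}\,(1-\delta_i+\delta_i^2)+O(\eta^3)=\frac{h(\X_i)}{\mu}+O(\eta).
\]
Take $i=N$ and insert \eqref{delta}. As $W_N$ is independent of $\X_N$, with mean $0$ and variance $1$,
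\begin{equation}\label{mean}
m:=E[w_N]-1=\frac{s\mu_{1,0}+s^2\mu_{2,0}+t^2\mu_{0,2}}{\mu}+O(\eta^3),
\qquad \Var[w_N]=\frac{\sigma^2}{\mu^2}+O(\eta).
\end{equation}
Let $U=N^{-1}\sum_{i>n}(w_i-1-m)$. Its summands are i.i.d., centered, and independent of $W_1,\dots,W_n$, and
\begin{equation}\label{U}
E[U]=0,\qquad E[U^2]=\frac{\sigma^2}{N\mu^2}+O(\eta^3),\qquad U=O(N^{-1/2}).
\end{equation}
To see the last bound, expand $E[(NU)^{2d}]$ for an integer $d\ge1$. A term vanishes unless each of its indices occurs at least twice. This leaves $O(N^d)$ terms, each at most $E|w_N-1-m|^{2d}=O(1)$ by H\"older's inequality. Finally, by the definition of $\Delta_k$,
\begin{equation}\label{Delta}
\begin{aligned}
\Delta_k&=m+\frac{N}{N-k+1}\Bigl(U+\frac1N\sum_{i=k}^n(w_i-1-m)\Bigr)\\
&=m+U+\frac1N\sum_{i=k}^n\Bigl(\frac{h(\z_i)}{\mu}-1\Bigr)+O(\eta^3).
\end{aligned}
\end{equation}
In particular $\Delta_k=s\mu_{1,0}/\mu+U+O(\eta^2)=O(\eta)$.

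\proofpart{3}{The expansion.}
We have $1+\delta_k\ge\frac12$ and
\[
1+\Delta_k\ge\frac{w_k}{N}\ge\frac{2h(\z_k)}{3\mu N},\qquad\text{where } h(\z_k)>0.
\]
So Lemma \ref{recip} applies to the $2n$ variables $\delta_1,\dots,\delta_n,\Delta_1,\dots,\Delta_n$, and the right side of \eqref{product} equals
\begin{equation}\label{five}
1-\sum_kE[\delta_k]-\sum_kE[\Delta_k]+\sum_{j\le k}E[\delta_j\delta_k]+\sum_{j,k}E[\delta_j\Delta_k]+\sum_{j\le k}E[\Delta_j\Delta_k]+O(\eta^3).
\end{equation}
By definition, $\sum_k a(\z_k)=A_1/\I$, $\sum_{j<k}a(\z_j)a(\z_k)=A_2/\I$ and $\sum_k b^2(\z_k)=B/\I^2$. We now read off the five sums from \eqref{delta}--\eqref{Delta}, using the shorter form $\Delta_k=s\mu_{1,0}/\mu+U+O(\eta^2)$ in the last two. Up to errors $O(\eta^3)$,
\begin{align*}
\sum_kE[\delta_k]&=s\,\frac{A_1}{\I},\\
\sum_kE[\Delta_k]&=\frac{n}{\mu}\bigl(s\mu_{1,0}+s^2\mu_{2,0}+t^2\mu_{0,2}\bigr)+\frac1N\Bigl(\frac1\mu\sum_{i=1}^n i\,h(\z_i)-\frac{n(n+1)}2\Bigr),\\
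\sum_{j\le k}E[\delta_j\delta_k]&=s^2\Bigl(\frac{A_1^2}{\I^2}-\frac{A_2}{\I}\Bigr)+t^2\,\frac{B}{\I^2},\\
\sum_{j,k}E[\delta_j\Delta_k]&=s^2\,\frac{n\mu_{1,0}A_1}{\mu\I},\\
\sum_{j\le k}E[\Delta_j\Delta_k]&=\frac{n(n+1)}{2}\Bigl(s^2\,\frac{\mu_{1,0}^2}{\mu^2}+\frac{\sigma^2}{N\mu^2}\Bigr).
\end{align*}
With these values, \eqref{five} is the expression in braces in \eqref{expansion}, plus $O(\eta^3)=O(N^{-3r})$.
\end{proof}

\end{document}
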